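# Wide Fermi-Bose machines can lose adversarial robustness exponentially with depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermi-Bose machine trains each layer to contract same-label pairs and to push different-label pairs to a target distance. We determine how much $\ell_2$ robustness this rule can guarantee when the classes are noiseless and every layer is at a ground state. In the wide limit at fixed target distance, a machine with $L$ hidden layers that meets its targets on $N$-dimensional inputs keeps a fraction $N^{-L/2}$ of the optimal adversarial radius. This fraction is exactly the worst case, and we also find the sharp decay rate at a given data diameter. On one explicit dataset of polynomial size, the loss is exponential in depth for all target distances and weight decays, apart from finitely many values of their ratio. In contrast, ground states of the same wide network trained end to end on enough samples keep an inverse-polynomial radius at every depth. If the target grows in proportion to the width, even one layer with a nearest-prototype readout has no positive guarantee.

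## I. Introduction

Xie, Wang and Huang introduced the Fermi-Bose machine (FBM) as a local alternative to backpropagation [1]. Each layer minimizes a pair loss of contrastive type [2] and is then frozen. With one hidden layer on MNIST, they observed that tuning the target distance $d_F$ makes the FBM more robust than a multilayer perceptron (MLP). They attributed this to the geometric separation of classes, connected it with data concentration [3], and left the mathematical relation between geometry and robustness open. We ask how far that observation can be turned into a guarantee for the deep machine.

Several nearby effects are known. Local training can discard information in early layers [4,5], although in experiments width narrows its accuracy gap to backpropagation [6]. Depth biases end-to-end training toward low rank [7], and trained two-layer networks can miss the optimal adversarial radius by a polynomial factor [8]. The closest exponential result is that of Soleymani et al. [9], who construct batch-normalized networks with an exponentially small adversarial radius. Their weights are chosen for that purpose and do not come from training.

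Here the weights are chosen by the FBM itself, on perfectly concentrated classes. We show that a wide FBM performs an iterated trace minimization, and we prove matching bounds on how much this iteration can amplify one input direction. To our knowledge, this gives the first sharp law for the worst-case robustness of a local learning rule as a function of depth. It also gives an exponential robustness gap between layer-wise and end-to-end ground states of one architecture, in the direction opposite to that observed in Ref. [1].

## II. Machine setting

A dataset consists of $K\ge2$ prototypes $x_1,\dots,x_K\in\mathbb R^N$, $N\ge2$, with
$$1\le |x_i-x_j|\le R\qquad(i\ne j).$$
Class $i$ has $\nu$ samples, all equal to $x_i$. Assigning each input to the nearest prototype resists every perturbation of Euclidean norm below $1/2$. This radius is optimal when the closest pair is at distance one.

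The network has $L$ hidden layers, $h^\ell=\tanh(W_\ell h^{\ell-1})$, with widths $H_\ell$ and $h^0(x)=x$. Layer $\ell$ has its own target $d_F=d_\ell>0$, and we set $d_0=1$. We pair all samples and take the ReLU-like function of Ref. [1] to be $(t)_+=\max(t,0)$. Boson (same-label) pairs cost nothing. Up to a constant factor, the Hamiltonian of layer $\ell$ is therefore
$$E_\ell(W_\ell)=\sum_{i<j}\big(d_\ell-|h^\ell(x_i)-h^\ell(x_j)|^2\big)_++\lambda\|W_\ell\|_F^2,\qquad \lambda=\lambda_w/\nu^2, \tag{1}$$
where $\lambda_w>0$ is the weight decay. Each layer in turn is put in a ground state, meaning a global minimizer of Eq. (1).

The *wide limit* sends all widths to infinity with everything else fixed. Targets that grow with the width are treated in Sec. III D. We write $V$ for the list of differences $x_j-x_i$, $i<j$, and $\|\cdot\|$ for the operator norm.

## III. Results

### A. A matrix order parameter describes the wide machine

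Put $\kappa_\ell=\lambda/d_{\ell-1}$. A *trajectory* is a sequence $M_0=I,M_1,\dots,M_L$ of $N\times N$ matrices with $M_\ell=M_{\ell-1}^{1/2}B_\ell M_{\ell-1}^{1/2}$, where $B_\ell$ minimizes
$$F_\ell(B)=\kappa_\ell\operatorname{tr}B+\sum_{v\in V}\big(1-v^{T}M_{\ell-1}^{1/2}BM_{\ell-1}^{1/2}v\big)_+ \tag{2}$$
over $B\succeq0$.

**Lemma 1.** *In the wide limit, every sequence of layer-wise ground states has a subsequence along which, for some trajectory,*
$$|h^\ell(x)-h^\ell(x')|^2\to d_\ell\,(x-x')^TM_\ell(x-x')$$
*for all $\ell$, uniformly on bounded sets.*

We call $M\succeq0$ *separating* if $v^TMv\ge1$ for all $v\in V$. A trajectory is separating if all its matrices are, so that every layer has zero contrastive loss in the limit. This holds whenever all $\kappa_\ell<1/N$ (Appendix A). In particular, it holds for any targets and weight decay once $\nu$ is large.

When $M_{\ell-1}$ is invertible, a separating step minimizes $\operatorname{tr}(M_{\ell-1}^{-1}M)$ over separating $M$. This is one step of the log-det heuristic of Fazel, Hindi and Boyd [10], which was designed to reduce rank. Thus a layer can keep changing a representation that already meets every target.

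Let $P$ project onto the range of $M_L$, and define
$$\epsilon_{\rm np}=\min_{v\in V}\frac{v^TM_Lv}{2|M_Lv|},\qquad \epsilon_*=\frac12\min_{v\in V}|Pv|,$$
with $0/0=0$. The first quantity is the limiting adversarial radius of the linear readout that selects the nearest hidden prototype.

The second bounds the radius of *every* readout of the limiting representation. Indeed, for $v=x_j-x_i$, the inputs $x_i+Pv/2$ and $x_j-Pv/2$ become indistinguishable. At large finite width, $h^L(x_i+Pv)-h^L(x_j)=o(1)$. The perturbation $Pv$ therefore fools any readout that is correct on neighborhoods of fixed size around the hidden prototypes.

For a separating trajectory, the inequalities $|M_Lv|^2\le\|M_L\|\,v^TM_Lv$ and $v^TM_Lv\le|Pv||M_Lv|$ give
$$\tfrac12\|M_L\|^{-1/2}\le\epsilon_{\rm np}\le\epsilon_*. \tag{3}$$
Our guarantees concern $\epsilon_{\rm np}$, and our wide-limit examples concern $\epsilon_*$.

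### B. Depth, dimension and diameter determine the worst-case radius

Write $\Gamma(s)=N-(N-1)s$.

**Theorem 1.**

*(a) On every dataset, every separating trajectory satisfies*
$$\epsilon_{\rm np}\ge\tfrac12N^{-L/2}\qquad\text{and}\qquad \epsilon_{\rm np}\ge\tfrac12(e^2NR^2)^{-(N-1)/2}.$$
*For $L\ge3$ it also satisfies*
$$\epsilon_{\rm np}\ge\tfrac12\,\Gamma(s)^{-L/2},\qquad s=(e^2NR^2)^{-1/(L-2)}. \tag{4}$$

*(b) Let $N\ge2$, $L\ge1$ and $R\ge8LN^2$. There is a dataset with $K\le4LN^2$ and closest pair at distance one, whose separating trajectory is unique and satisfies*
$$\epsilon_*\le\tfrac12\,\Gamma(s)^{-L/2},\qquad s=(R^2/4)^{-1/L}. \tag{5}$$

*(c) Part (b), with the same function $\Gamma$, extends to every $R\ge18$ if we allow dimension $N+O(\log NL)$ and $K=O(LN^2\log NL)$.*

The bounds meet in three regimes.

1. At fixed $N$ and $L$, with $R$ unrestricted, the infimum of either radius is exactly $\frac12N^{-L/2}$.
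2. At fixed $N$, let $L\to\infty$ with $(2\ln R)/L\to t\in(0,\infty)$. The worst-case radius is $[N-(N-1)e^{-t}+o(1)]^{-L/2}$.
3. At fixed $N$, the worst case over all depths is $\Theta(R^{-(N-1)})$ as $R\to\infty$. For the example, take $L=\lfloor R/(8N^2)\rfloor$ in Eq. (5).

Part (c) shows that elongated data are unnecessary. For $R=18$ and $L=N$, we have $\Gamma(s)\to1+\ln81>4$. Hence $\epsilon_*\le2^{-N}$ for large $N$, although all class distances lie between 1 and 18.

The function $\Gamma$ reflects a budget. Copying the previous representation costs trace $N$. For the same cost, a layer can multiply squared lengths by $s$ in $N-1$ directions and by $\Gamma(s)$ in the remaining one. Our datasets make this exchange slightly profitable at every layer, always in favor of the same direction.

### C. Tuning does not prevent the loss, whereas end-to-end training does

A strong weight decay lets the machine abandon difficult pairs, so one might hope to avoid the loss by tuning. The next dataset excludes this.

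**Theorem 2.** *Let $N\ge11$ and $1\le L\le N-1$. There are a dataset with $K=O(N^3)$ and $R=O(N^4)$, and a finite set $\mathcal K\subset(0,\infty)$, with the following property. For all $\kappa_1,\dots,\kappa_L\notin\mathcal K$, every trajectory, separating or not, has*
$$\epsilon_*\le\tfrac12\,2^{-L/2}.$$
*Moreover, for each $0<\rho<1$, a fraction at least $1-\rho-O(\ln(2L)/L)$ of the prototypes can be given the limiting representation of another class by a perturbation of norm at most $2^{-\rho L/2}$.*

For comparison, add an affine readout to the same hidden layers. Train all weights jointly on the cross entropy summed over samples, with weight decay $\lambda_w$ on all $L+1$ matrices. This is the MLP.

**Theorem 3.** *Fix any dataset, depth and $\lambda_w$. If $\nu$ is sufficiently large, and the widths are then sufficiently large, every global minimizer of the MLP objective has adversarial radius at least $1/(4NRK^5)$.*

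Take the dataset of Theorem 2 with $L=N-1$ and large $\nu$. In the wide limit both networks separate the clean data perfectly. The MLP has radius $\Omega(N^{-20})$, while the FBM has radius at most $2^{-N/2}$.

### D. A target proportional to the width gives no guarantee

If $d_F=\theta H$, the neurons must use their nonlinear range. The mean squared distance among $K$ points of $[-1,1]^H$ is at most $2HK/(K-1)$, so the relevant range for many classes is $0<\theta<2$. Throughout this range, one layer can already fail.

**Theorem 4.** *Let $L=1$, $0<\theta<2$, $K\ge2$ and $0<\delta\le1$. There is a dataset in $\mathbb R^{K+1}$ with $R\le K$ such that the following holds for $d_F=\theta H$ and all sufficiently large $H$ and $\nu$. At every ground state, the nearest-prototype readout is correct on all prototypes. Under perturbations of norm $\sqrt2\,\delta$, its accuracy is at most $C_\theta K^{-2/3}$. The same is true if the neurons have trainable, unpenalized biases.*

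Here $C_\theta$ depends only on $\theta$, and $\delta$ can be arbitrarily small. The example uses predictive features of small amplitude, in the spirit of Ref. [11]. The target distance forces the machine to rely on them.

## IV. Concluding remarks

Perfect separation of the hidden prototypes does certify a positive input radius in the wide FBM. Theorem 1 gives its worst-case size, which can be exponentially small in depth. The cause is that each layer measures its weights in the metric produced by the previous layer, so earlier amplification is free to later layers. End-to-end weight decay charges for all layers together.

These are worst-case statements about ground states, noiseless classes, the exact hinge and $\ell_2$ attacks. They do not contradict the ten-class, one-layer experiments of Ref. [1]. We have not treated training dynamics, or within-class noise, which activates the boson term. How much noise is needed to stop the amplification remains open.

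## Appendix A: Details of the wide limit

### 1. Proof of Lemma 1

We prove by induction that, along a subsequence,
$$h^{\ell}(x)=\sqrt{d_\ell}\,O_\ell M_\ell^{1/2}x+o(1)$$
in Euclidean norm, uniformly on bounded sets. Here $O_\ell$ is a width-dependent matrix with $O_\ell^TO_\ell=I$. The case $\ell=0$ is trivial.

Set $A=\sqrt{d_{\ell-1}}\,O_{\ell-1}M_{\ell-1}^{1/2}$ and $E^*=d_\ell\min F_\ell$. Define
$$E_{\rm lin}(W)=\lambda\|W\|_F^2+\sum_v(d_\ell-|WAv|^2)_+,\qquad B(W)=\frac{d_{\ell-1}}{d_\ell}O_{\ell-1}^TW^TWO_{\ell-1}.$$
Then
$$E_{\rm lin}(W)\ge d_\ell F_\ell(B(W))\ge E^*. \tag{A1}$$
If $\|W\|_F$ is bounded and the largest row norm of $W$ tends to zero, the bound $|\tanh z-z|\le|z|^3/3$ gives
$$\tanh(Wh^{\ell-1}(x))=WAx+o(1). \tag{A2}$$

Take a minimizer $B^*$ of $F_\ell$. Stack $m=\lfloor H_\ell/N\rfloor$ copies of $\sqrt{d_\ell/(md_{\ell-1})}\,(B^*)^{1/2}O_{\ell-1}^T$ and pad with zero rows. By Eq. (A2), this matrix shows that $\min E_\ell\le E^*+o(1)$.

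Now let $W$ be a ground state. Its norm is bounded, because $E_\ell(W)\le E_\ell(0)$. Suppose that, along a subsequence, some row has norm at least $c>0$. Pass to a further subsequence on which its $K$ pre-activations $z_i$ converge. Since $\tanh$ strictly contracts distinct points, there is a fixed $t\in(0,1)$ with
$$|\tanh z_i-\tanh z_j|\le t|z_i-z_j|+o(1)\quad\text{for all }i,j.$$
Multiply this row by $t$ to obtain $W'$. Using that $\tanh$ is 1-Lipschitz for the other rows, we get
$$E_{\rm lin}(W')\le E_\ell(W)-\lambda(1-t^2)c^2+o(1),$$
which contradicts Eq. (A1).

Thus Eq. (A2) applies to $W$, and $E_{\rm lin}(W)\to E^*$. Along a subsequence, $B(W)$ converges to a minimizer $B_\ell$ of $F_\ell$. Then $(WA)^TWA\to d_\ell M_\ell$, and the polar decomposition of $WA$ completes the induction. ∎

### 2. Optimality conditions

Problem (2) is convex. At a minimizer there are multipliers $c_v\in[0,1]$, with $c_v=1$ if $v^TM_\ell v<1$ and $c_v=0$ if $v^TM_\ell v>1$, such that
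$$S:=\frac1{\kappa_\ell}M_{\ell-1}^{1/2}\Big(\sum_vc_vvv^T\Big)M_{\ell-1}^{1/2}\preceq I,\qquad SB_\ell=B_\ell. \tag{A3}$$
In particular, the range of $B_\ell$ lies in that of $M_{\ell-1}$, so $\operatorname{rank}M_\ell=\operatorname{rank}B_\ell$. The ranges of the $M_\ell$ are nested.

If $M_{\ell-1}$ is separating, taking a trace gives $\sum_vc_v\le\kappa_\ell N$. For $\kappa_\ell<1/N$ no multiplier equals one, so $M_\ell$ is separating too.

## Appendix B: Proof of the guarantee

We prove Theorem 1(a) by bounding $\|M_L\|$ and using Eq. (3). Let $r_\ell=\operatorname{rank}M_\ell\ge1$. Denote the decreasing eigenvalues of $M_\ell$ and $B_\ell$ by $\mu_i^\ell$ and $\beta_i^\ell$, and put $g_\ell=\beta_1^\ell$.

**Trace budget.** The projector onto the range of $M_{\ell-1}$ has zero hinge loss in Eq. (2). Hence
$$\operatorname{tr}B_\ell\le r_{\ell-1},\qquad \ln\|M_L\|\le\sum_{\ell=1}^L\ln g_\ell\le L\ln N. \tag{B1}$$
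This proves the first bound.

**Directions that become too weak are deleted.** On a separating trajectory, $c_v>0$ implies $v^TM_\ell v=1$. Taking the trace of $SB_\ell=B_\ell$ gives $\sum_vc_v=\kappa_\ell\operatorname{tr}B_\ell\le\kappa_\ell N$. Therefore $S\preceq NR^2M_{\ell-1}$. Since $S$ has at least $r_\ell$ eigenvalues equal to one,
$$\mu^{\ell-1}_{r_\ell}\ge\eta:=1/(NR^2). \tag{B2}$$

**A potential.** Set $k_\ell=r_{\ell+1}$ for $\ell<L$ and $k_L=1$, and define
$$\Phi_\ell=\sum_{i\le k_\ell}\ln(\mu_i^\ell/\eta).$$
The $k_\ell$ are nonincreasing. For $\ell<L$, every summand is nonnegative by Eq. (B2).

Horn's inequality for singular values states that $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$ [12]. Applied to $B_\ell^{1/2}M_{\ell-1}^{1/2}$, it gives
$$\Phi_\ell\le\Phi_{\ell-1}+\ln g_\ell+\sum_{i=2}^{k_\ell}\ln\beta_i^\ell.$$
Fix $0<s\le1$ and abbreviate $r=r_{\ell-1}$, $k=k_\ell$. The tangent bound $\ln\beta\le\ln s-1+\beta/s$ and the trace budget yield
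$$
\begin{aligned}
\sum_{i=2}^k\ln\beta^\ell_i&\le(k-1)(\ln s-1)+\frac{r-g_\ell}{s}\\
&=(r-k)(1-\ln s)+(r-1)\Big(\ln s-1+\frac1s\Big)+\frac{1-g_\ell}{s}\\
&\le(r-k)(1-\ln s)+(N-1)\ln s+\frac{\Gamma(s)-g_\ell}{s}.
\end{aligned}
$$
The last step uses $\ln s-1+1/s\ge0$.

Now sum over $\ell$. We have $\sum_\ell(r_{\ell-1}-k_\ell)=r_0+r_1-r_L-1\le2(N-1)$. Also $\Phi_0\le N\ln(1/\eta)$ and $\Phi_L=\ln(\|M_L\|/\eta)$. Thus
$$\ln\|M_L\|\le(N-1)\ln\big(e^2NR^2s^{L-2}\big)+\sum_{\ell=1}^L\Big[\ln g_\ell+\frac{\Gamma(s)-g_\ell}{s}\Big]. \tag{B3}$$

For $s=1$ each bracket is nonpositive, which proves the second bound.

For the $s$ of Eq. (4), the first term of Eq. (B3) vanishes. Average Eq. (B3), with weight $s/\Gamma(s)\le1$, and the inequality $\ln\|M_L\|\le\sum_\ell\ln g_\ell$. The result is
$$\ln\|M_L\|\le\sum_\ell\Big[\ln g_\ell+1-\frac{g_\ell}{\Gamma(s)}\Big]\le L\ln\Gamma(s).\qquad∎$$

## Appendix C: Datasets that force the loss

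### 1. Twin classes

Use an orthonormal basis $e_0,\dots,e_{N-1}$, and let $\perp$ denote the coordinates other than $0$. Put
$$U=\{\pm e_i:\ i\ge1\}\cup\{(\pm e_i\pm e_k)/\sqrt2:\ 1\le i<k\},\qquad |U|=2(N-1)^2.$$
Given finitely many *levels* $j$ and numbers $a_j,b_j>0$, define
$$v_{j,u}=\sqrt{a_j}\,e_0+\sqrt{b_j}\,u,\qquad u\in U.$$
For each $(j,u)$, place two *twin* prototypes at $t_{j,u}e_0\pm v_{j,u}/2$. The numbers $t_{j,u}$ enumerate $\pm\tau,\pm2\tau,\dots,\pm K\tau/4$, with $t_{j,-u}=-t_{j,u}$. The dataset is then invariant under the reflection $e_0\mapsto-e_0$. Every other difference $v$, which we call a *cross pair*, obeys
$$|v_0|\ge\tau-\max_j\sqrt{a_j},\qquad |v_\perp|\le\max_j\sqrt{b_j}. \tag{C1}$$

For $M\succeq0$ let $p=M_{00}$ and $q=\operatorname{tr}M_\perp/(N-1)$. Write $[p,q]=\operatorname{diag}(p,q,\dots,q)$. Then
$$\frac1{|U|}\sum_uv_{j,u}^TMv_{j,u}=a_jp+b_jq,\qquad \operatorname{tr}\big([p',q']^{-1}M\big)=\frac p{p'}+(N-1)\frac q{q'}. \tag{C2}$$

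We use the following **rigidity** property. If $v_{j,u}^TMv_{j,u}$ is independent of $u$ at one level $j$, then $M=[p,q]$. Indeed, comparing $u$ with $-u$ gives $M_{0i}=0$. The vectors $e_i$ then show that the diagonal of $M_\perp$ is constant, and the remaining vectors show that its off-diagonal entries vanish.

### 2. Proof of Theorem 1(b)

Take $s$ from Eq. (5), and choose $g>1$ slightly below $\Gamma=\Gamma(s)$. Use $\tau=2$ and levels $j=1,\dots,L$ with
$$a_j=\frac{1-s}{g-s}\,g^{1-j},\qquad b_j=\frac{g-1}{g-s}\,s^{1-j}.$$
As $g\uparrow\Gamma$, we have $a_L\to\Gamma^{1-L}/N<\Gamma^{-L}$. We can therefore fix $g$ so that
$$a_L\le\Gamma^{-L},\qquad 1<\gamma:=\frac{(N-1)(1-s)}{g-1}<\frac gs.$$

Put $(p_\ell,q_\ell)=(g^\ell,s^\ell)$ for $0\le\ell<L$, and $(p_L,q_L)=(1/a_L,0)$. For $\ell<L$,
$$a_jp_\ell+b_jq_\ell=\frac{(1-s)g^k+(g-1)s^k}{g-s},\qquad k=\ell+1-j.$$
The right side is convex in $k$ and equals one at $k=0,1$. It is therefore at least one at every integer. Also $a_jp_L\ge1$, with equality at $j=L$. Cross pairs have $|v_0|\ge1$, and all $p_\ell\ge1$. Hence every $[p_\ell,q_\ell]$ is separating.

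The case $\ell=0$ shows that the closest pair is at distance one. The number of classes is $K=4L(N-1)^2$, and the diameter is at most $K+1+\sqrt{b_L}\le R$.

We claim that every separating trajectory has $M_\ell=[p_\ell,q_\ell]$. Assume this for $\ell-1$. By Eq. (C2), every separating $M$ has $(p,q)$ in the region
$$\{q\ge0,\quad a_jp+b_jq\ge1\ \text{for all }j\}.$$
Its trace cost is the inner product of $(p,q)$ with $(1/p_{\ell-1},(N-1)/q_{\ell-1})$.

This cost vector has slope $\gamma b_\ell/a_\ell$. For $\ell<L$, it is therefore a strictly positive combination of $(a_\ell,b_\ell)$ and $(a_{\ell+1},b_{\ell+1})$. For $\ell=L$, it is a strictly positive combination of $(a_L,b_L)$ and $(0,1)$. In each case the two corresponding constraints are tight at $(p_\ell,q_\ell)$, so this point is the unique minimizer over the region.

It follows that $M_\ell$ has these values of $p$ and $q$. Its level-$\ell$ constraints hold and average to one, so all are tight. Rigidity proves the claim.

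Finally, $M_L$ has range $\mathbb Re_0$, so $2\epsilon_*\le\sqrt{a_L}\le\Gamma^{-L/2}$. ∎

### 3. Proof of Theorem 1(c)

Keep $a_j$ and $b_j$, and add $n$ coordinates with basis $e'_1,\dots,e'_n$. Let $U'$ be the analogue of $U$ in these coordinates. Use as twin differences all vectors
$$v_{j,u},\qquad u'\in U',\qquad (v_{j,u}\pm e_i')/\sqrt2.$$
There are at most $2LN^2(1+2n)+2n^2$ of them. This is at most $2^n$ for some $n=O(\log NL)$.

By comparison of volumes, a maximal 2-separated subset of the radius-4 ball in $\mathbb R^n$ has at least $2^n$ points. Use distinct points of this subset as the midpoints of the twins. The new coordinates of any cross pair then have norm between 1 and 9. Since $|v_{j,u}|^2\le s^{-L}=R^2/4$, the diameter is at most $9+R/2\le R$.

Each $[p_\ell,q_\ell]\oplus I_n$ is separating, and by induction it is the unique minimizer. To see this, note that the cost splits over the two diagonal blocks.

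- The first block is determined as in the preceding subsection.
- The constraints from $U'$ force the second block to have trace at least $n$, with equality only for $I_n$.
- The mixed constraints at level $\ell$ then read $1\pm v_{\ell,u}^TMe_i'\ge1$. The vectors $v_{\ell,u}$ span $\mathbb R^N$, so the off-diagonal block vanishes.

Again $|Pv_{L,u}|=\sqrt{a_L}$. ∎

### 4. Proof of Theorem 2

**The dataset.** Choose a transcendental $s$ with $4<\gamma:=(N-1)(1-s)<5$. Then $s>1/2$ and $s^{-L}\le e^{10}$. Let $J$ be the least positive integer with $2^J>e^{10}(J+L+1)$, so that $2^J=O(L)$. Use
$$a_j=2^{-j},\qquad b_j=s^{-j}\quad(-J\le j\le L),\qquad \tau=2T,\qquad T^2=2^{J+1}N.$$
All distances are at least one, $K=O(N^3)$ and $R=O(N^4)$. Moreover,
$$a_{-J}>\sum_jb_j,\qquad |v_0|\ge T>|v_\perp|\ \text{ for cross pairs}. \tag{C3}$$

**The exceptional set.** Let $\mathcal P$ consist of $(1,1)$ and the pairwise intersections of the lines $a_jp+b_jq=1$ in the open positive quadrant. For every $(p',q')\in\mathcal P$ and every level $i$,
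$$b_i/p'-(N-1)a_i/q'\ne0. \tag{C4}$$
Indeed, the intersection of lines $j\ne k$ has $p'/q'=(b_k-b_j)/(a_j-a_k)$. Failure of Eq. (C4) there, or at $(1,1)$, would be a nontrivial polynomial equation for $s$ with rational coefficients.

Let $\mathcal K$ be the set of positive solutions $\kappa$ of
$$\kappa\big(b_i/p'-(N-1)a_i/q'\big)=|U|\sum_{j\in\mathcal A}(a_jb_i-b_ja_i), \tag{C5}$$
as $(p',q')$ ranges over $\mathcal P$, $i$ over levels and $\mathcal A$ over sets of levels. It is finite by Eq. (C4).

**The inductive step.** Suppose $M_{\ell-1}=[p',q']$, with $(p',q')\in\mathcal P$ and $p'\ge q'$. Put $\kappa=\kappa_\ell\notin\mathcal K$. The matrix $M=M_\ell$ minimizes
$$G(M)=\kappa\operatorname{tr}(M_{\ell-1}^{-1}M)+\sum_v(1-v^TMv)_+$$
over $M\succeq0$. Assuming $M_\perp\ne0$, we show that
$$M=[p,q],\qquad(p,q)\in\mathcal P,\qquad \frac pq\ge\gamma\frac{p'}{q'},\qquad (N-1)\frac{p'}{q'}<4^L. \tag{C6}$$

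*Step 1: cross pairs can be removed.* Averaging $M$ with its reflection gives another minimizer, $\bar M=\operatorname{diag}(p,M_\perp)$. Let $c_v$ be its multipliers. By Eq. (A3),
$$Z=\kappa M_{\ell-1}^{-1}-\sum_vc_vvv^T\succeq0,\qquad Z\bar M=0.$$
A unit vector $w$ in the range of $M_\perp$ satisfies $\sum_vc_v(v\cdot w)^2=\kappa/q'$. On the other hand, $\sum_vc_vv_0^2\le\kappa/p'\le\kappa/q'$. Hence the multipliers are not all zero, and
$$\sum_vc_v(v_0^2-|v_\perp|^2)\le0. \tag{C7}$$

Set $D_{j,u}=2^{-j}p+s^{-j}u^TM_\perp u$ for all integers $j$. This is convex in $j$. We claim that some $u$ has both a positive multiplier $c_{j,u}$ and $D_{-J-1,u}\ge1$.

Suppose not, and consider any $u$ with a positive multiplier. If $c_{j,u}>0$ for some $j>-J$, then $D_{j,u}\le1$ and $D_{-J-1,u}<1$. Convexity gives $D_{-J,u}<1$, so $c_{-J,u}=1$. By Eq. (C3), the total contribution of $u$ to Eq. (C7) is positive. The same is true if only $c_{-J,u}$ is positive. Every cross pair with a positive multiplier also contributes positively. This contradicts Eq. (C7) and proves the claim.

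For the $u$ in the claim, $D_{j,u}\le1$ implies $s^{J+1}u^TM_\perp u\le s$. Hence $2^{J+1}p\ge1-s$, and so $pT^2>1$. All cross pairs are therefore strictly inactive at $\bar M$.

Let $G_0$ be $G$ without the cross pairs. Then $\bar M$ is a local, hence global, minimizer of the convex function $G_0$. So is $M$, because $G_0(M)\le G(M)=G(\bar M)=G_0(\bar M)$.

*Step 2: the minimizer is diagonal.* Put $D_j=2^{-j}p+s^{-j}q$ and
$$f(p,q)=G_0([p,q])=\kappa\Big(\frac p{p'}+(N-1)\frac q{q'}\Big)+|U|\sum_{j=-J}^L(1-D_j)_+.$$
Jensen's inequality and Eq. (C2) give $G_0(M)\ge f(p,q)$. Since $M$ minimizes $G_0$, equality holds and $(p,q)$ minimizes $f$. Both coordinates are positive, so
$$\kappa\Big(\frac1{p'},\frac{N-1}{q'}\Big)=|U|\sum_jc_j(a_j,b_j) \tag{C8}$$
for some $c_j\in[0,1]$ with $c_j(1-D_j)=(1-D_j)_+$.

Suppose all $c_j$, except possibly one $c_i$, were in $\{0,1\}$. Taking the determinant of Eq. (C8) with $(a_i,b_i)$ would then give Eq. (C5), which is excluded. So at least two multipliers lie in $(0,1)$. Their levels have $D_j=1$, and therefore $(p,q)\in\mathcal P$.

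Now sum the inequalities
$$(1-v_{j,u}^TMv_{j,u})_+\ge c_j(1-v_{j,u}^TMv_{j,u})$$
over $j$ and $u$. Because $G_0(M)=f(p,q)$, each must be an equality. At a level with $0<c_j<1$, this forces $v_{j,u}^TMv_{j,u}=1$ for all $u$. Rigidity gives $M=[p,q]$, and Step 1 now gives $D_{-J-1}\ge1$.

*Step 3: the anisotropy grows.* The map $(p,q)\mapsto(2p,sq)$ replaces $D_j$ by $D_{j-1}$. The hinge sum telescopes:
$$0\le f(2p,sq)-f(p,q)=\kappa\Big(\frac p{p'}-\gamma\frac q{q'}\Big)-|U|(1-D_L)_+.$$
Thus $p/q\ge\gamma p'/q'$. Finally, Eq. (C8) gives $(N-1)p'/q'\le b_L/a_L<4^L$. This proves Eq. (C6).

**Conclusion.** Suppose $(M_L)_\perp\ne0$. The ranges are nested, so every earlier transverse block is also nonzero. Starting from $M_0=[1,1]$, Eq. (C6) then applies at every layer. At the last layer it gives $(N-1)4^{L-1}<4^L$, a contradiction.

Hence the range of $M_L$ lies in $\mathbb Re_0$, and $|Pv_{j,u}|\le2^{-j/2}$. Level $L$ gives the bound on $\epsilon_*$. The levels $j\ge\rho L$ contain a fraction at least $(1-\rho)L/(L+J+1)$ of the classes, and $J=O(\ln 2L)$. ∎

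## Appendix D: End-to-end training

We prove Theorem 3 by adapting the argument that weak regularization produces a large margin [13].

**A rank-one classifier.** For a uniformly random unit vector $u$, we have $\Pr(|u\cdot v|<\omega|v|)\le\omega\sqrt N$. With $\omega=1/(K^2\sqrt N)$, a union bound gives a $u$ such that $|u\cdot v|\ge\omega$ for all $v\in V$. Set $t_k=u\cdot(x_k-x_1)$ and
$$f_k(x)=\big(2t_k\,u\cdot(x-x_1)-t_k^2\big)/\omega^2.$$
Then $f_k(x_k)-f_j(x_k)=(t_k-t_j)^2/\omega^2\ge1$ for $j\ne k$. The linear part of $f$ has rank one and norm $\Lambda_0\le2NRK^{9/2}$.

For $\Lambda\ge0$, factor the linear part of $(\Lambda/\Lambda_0)f$ into $L+1$ rank-one matrices of equal norm. Route the signal through the normalized all-one vector of each hidden layer. By Eq. (A2), the resulting tanh network has logits $(\Lambda/\Lambda_0)f+o(1)$, uniformly for bounded $\Lambda$. Its total squared weight norm is $(L+1)\Lambda^{2/(L+1)}$.

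**Comparison with a minimizer.** The objective divided by $\nu$ is $\mathcal C+\frac{\lambda_w}{2\nu}\sum_\ell\|W_\ell\|_F^2$, where $\mathcal C$ is the cross entropy summed over prototypes. Compare with the network above, taking first $\Lambda$, then $\nu$, then the widths large. This shows that every minimizer has $\mathcal C\le1/(4K^2)$.

For a minimizer, now define $\Lambda$ by $\sum_\ell\|W_\ell\|_F^2=(L+1)\Lambda^{2/(L+1)}$. At fixed $\nu$, comparison with zero weights bounds $\Lambda$ independently of the widths. Comparison with the rank-one network of the same total norm gives, for large widths,
$$\mathcal C\le K(K-1)e^{-\Lambda/\Lambda_0}+o(1)\le K^2e^{-\Lambda/\Lambda_0}.$$

Let $m$ be the smallest gap between the correct logit and another logit at a prototype. From $\ln(1+e^{-m})\le\mathcal C\le1$ we get $e^{-m}\le2\mathcal C$. The two bounds on $\mathcal C$ then give
$$m\ge\ln(2K^2),\qquad m\ge\Lambda/\Lambda_0-\ln(2K^2).$$
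Adding them, $m\ge\Lambda/(2\Lambda_0)$.

By the arithmetic-geometric mean inequality, $\prod_\ell\|W_\ell\|\le\Lambda$. Logit gaps are therefore $\sqrt2\Lambda$-Lipschitz, and the radius is at least $1/(2\sqrt2\Lambda_0)\ge1/(4NRK^5)$. ∎

## Appendix E: A target proportional to the width

To prove Theorem 4, take $x_i=ie_0+\delta e_i$ for $1\le i\le K$, and write $h=h^1$.

**A comparison state.** Choose $\alpha\in(0,1)$ with $2\alpha^2>\theta$, and put $\zeta=\operatorname{artanh}\alpha$. Give the neurons zero bias, zero weight on $e_0$, and weights $\pm\zeta/\delta$ on $e_1,\dots,e_K$. Use all $2^K$ sign patterns equally often, up to rounding. Every squared distance is then $(2\alpha^2+o(1))H$, which exceeds $d_F$ for large $H$.

This state has energy $\lambda KH\zeta^2/\delta^2$, which bounds the ground-state energy. Hence every ground state satisfies
$$\sum_{\text{neurons}}\ \sum_{i=1}^K(\delta w_i)^2\le KH\zeta^2. \tag{E1}$$
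Once $\nu$ is large enough that $\lambda\le\theta\delta^2/(2K\zeta^2)$, all its squared fermion distances are at least $d_F/2$. The clean data are then classified correctly.

**The attack.** For $i<K$, perturb $x_i$ to $\tilde x_i=ie_0+\delta e_{i+1}$. The perturbation has norm $\sqrt2\delta$.

Consider a neuron with weight $a$ on $e_0$ and bias $b$, possibly zero. If $a=0$, its outputs at $\tilde x_i$ and $x_{i+1}$ agree. Otherwise set $t_0=-b/a$, $r=\delta w_{i+1}$ and $z(t)=a(t-t_0)+r$. The two outputs are $\tanh z(i)$ and $\tanh z(i+1)$, and
$$\Big|\frac{d}{dt}\tanh z(t)\Big|=\frac{|z-r|\operatorname{sech}^2z}{|t-t_0|}\le\frac{1+|r|}{|t-t_0|}.$$

At most $2T+2$ of the intervals $[i,i+1]$ meet $(t_0-T,t_0+T)$. For those, the squared output difference is at most 4. For the others it is at most $2(1+r^2)/T^2$. Sum over neurons, use Eq. (E1), and choose $T=K^{1/3}$:
$$\sum_{i<K}|h(\tilde x_i)-h(x_{i+1})|^2\le(18+2\zeta^2)HK^{1/3}.$$

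Whenever a summand is below $d_F/8$, the nearest hidden prototype to $h(\tilde x_i)$ is $h(x_{i+1})$. At most $1+8(18+2\zeta^2)K^{1/3}/\theta$ classes therefore survive the attack. ∎
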